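\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Characterizing Subgraphs in Probabilistic Argumentation by the Neutrality Function: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a finite argument graph whose arguments appear independently at random, and a conflict-free set $E$ of arguments. Liao, Xu and Huang characterized the induced subgraphs in which $E$ is admissible, stable, complete, preferred or grounded, and wrote the probability of each of these events as a product. They deduced that, under complete and preferred semantics, computing this probability is fixed-parameter tractable in the number $k$ of arguments outside $E$ that neither attack $E$ nor are attacked by it. We give a short proof of all these results from the definitions. Its main step is a one-line identity: adjoining an admissible set commutes with the neutrality function. The identity settles stable, complete and preferred semantics together, in both directions, and a second short formula settles grounded semantics. Neither modularization, directionality nor a labelling algorithm is assumed. As a by-product, the second formula and the known hardness of counting feedback arc sets show that the grounded problem is $\#P$-hard already for $k=0$.
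\end{abstract}

\end{frontmatter}

\section{Introduction}

In Dung's theory \cite{Dung}, a dispute is a directed graph of arguments and attacks, and a semantics $\sigma$ selects the sets of arguments, called extensions, that can be held together. A \emph{probabilistic argument graph} (PrAG) adds uncertainty by letting each argument appear independently with a given probability \cite{Li,Hunter}. One then asks for the probability $p(E^\sigma)$ that a set $E$ is a $\sigma$-extension of the subgraph that appears. By definition, this is a sum over exponentially many subgraphs.

Fazzinga, Flesca and Parisi \cite{FFP} showed that the sum can be evaluated in polynomial time under admissible and stable semantics, and that the problem is $FP^{\#P}$-complete under complete, preferred and grounded semantics. Liao, Xu and Huang \cite{LXH} identified the parts of the graph on which the sum depends. Their main theorem concerns a conflict-free set $E$ and is stated as a sequence of propositions. It has three parts:
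\begin{itemize}
\item[(A)] under each of these five semantics, a characterization of the subgraphs having $E$ as an extension \cite[Propositions 1--5]{LXH};
\item[(B)] under each of them, a product formula for $p(E^\sigma)$ \cite[Propositions 6--10]{LXH};
\item[(C)] under complete and preferred semantics, fixed-parameter tractability in the number of \emph{remaining} arguments, that is, those outside $E$ that neither attack $E$ nor are attacked by it \cite[Proposition 11]{LXH}.
\end{itemize}

Most of the work is in (A). The original proof follows attackers and defenders separately for each semantics, and appeals to directionality in the grounded case. The shortest later route that we know goes through the reduct and the modularization theorem \cite{BBU,DKUW}, and there the reasoning about defenders is carried out inside the proof of that theorem. This suggests the following problem.

\begin{description}
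\item[Research problem] Can the reasoning about attackers and defenders be replaced by a calculation that is shared by the different semantics?
\end{description}

We show that it can. Each of the five semantics is expressible through the map that sends a set to the arguments it does not attack. It is therefore enough to compute this map above $E$ and its square below $E$, which is done in formulas (\ref{eq:up}) and (\ref{eq:down}).

Section 2 recalls the definitions. Sections 3, 4 and 5 prove (A), (B) and (C) respectively. Section 5 also shows that (C) does not extend to grounded semantics unless $FP=\#P$. Section 6 compares the proof with earlier ones, and Section 7 concludes. The experiments of \cite{LXH} are not revisited.

\section{Preliminaries}

\subsection{Classical abstract argumentation}

An \emph{argument graph} is a pair $G=(A,R)$ with $A$ finite and $R\subseteq A\times A$. We say that $\alpha$ attacks $\beta$ when $(\alpha,\beta)\in R$; self-attacks are allowed. For $X\subseteq A$, let $X^+$ be the set of arguments attacked by a member of $X$, and $X^-$ the set of arguments attacking a member of $X$. Both are always taken in $G$. For $W\subseteq A$, the phrase ``in $W$'' refers to the subgraph induced by $W$.

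\begin{definition}[\cite{Dung}]
Let $X\subseteq W\subseteq A$. The set $X$ is \emph{conflict-free} if $X\cap X^+=\emptyset$. It \emph{defends} $\alpha\in W$ in $W$ if all attackers of $\alpha$ in $W$ belong to $X^+$. In $W$, a conflict-free set $X$ is
\begin{itemize}
\item \emph{admissible} ($ad$) if it defends each of its members;
\item \emph{complete} ($co$) if the arguments it defends are exactly its members;
\item \emph{stable} ($st$) if $W\setminus X\subseteq X^+$;
\item \emph{preferred} ($pr$) if it is an inclusion-maximal admissible set;
\item \emph{grounded} ($gr$) if it is the inclusion-minimal complete set.
\end{itemize}
We write $\mathcal{E}_\sigma(W)$ for the family of $\sigma$-extensions in $W$.
\end{definition}

The \emph{neutrality function} of $W$ is
\[
N_W(X)=W\setminus X^+\qquad (X\subseteq W).
\]
It reverses inclusions, so $N_W^2=N_W\circ N_W$ preserves them. As Dung observed \cite[Lemma 45]{Dung}, $X$ defends $\alpha\in W$ exactly when no member of $N_W(X)$ attacks $\alpha$, that is, when $\alpha\in N_W^2(X)$. The definitions therefore read
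\begin{equation}\label{eq:sem}
\begin{aligned}
X\in\mathcal{E}_{ad}(W)&\iff X\subseteq N_W(X)\ \text{ and }\ X\subseteq N_W^2(X),\\
X\in\mathcal{E}_{co}(W)&\iff X\subseteq N_W(X)\ \text{ and }\ X= N_W^2(X),\\
X\in\mathcal{E}_{st}(W)&\iff X= N_W(X).
\end{aligned}
\end{equation}
In particular, extensions of all five kinds are admissible.

\subsection{Probabilistic abstract argumentation}

\begin{definition}[\cite{Hunter,LXH}]
A PrAG $(A,R,p)$ is an argument graph together with a map $p:A\to[0,1]$. Let $W\subseteq A$ be the random set that contains each $\alpha$ independently with probability $p(\alpha)$. For $E\subseteq A$, the number $p(E^\sigma)$ is the probability that $E\in\mathcal{E}_\sigma(W)$.
\end{definition}

For $X\subseteq S\subseteq A$, the probability that $W\cap S=X$ is
\[
p_S(X)=\prod_{\alpha\in X}p(\alpha)\prod_{\alpha\in S\setminus X}(1-p(\alpha)).
\]

\section{Subgraphs having a given extension}

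A set that is not conflict-free is never an extension, so we fix a conflict-free set $E\subseteq A$. Following \cite{LXH}, put
\[
D=E^-\setminus E^+,\qquad M=E^-\cap E^+,\qquad I=A\setminus(E\cup E^+\cup E^-).
\]
The sets $E$, $D$, $E^+$ and $I$ partition $A$, and $I$ is the set of remaining arguments. Given $W\subseteq A$, write
\[
J=W\cap I,\qquad C=W\cap M.
\]
In \cite{LXH} these two sets are called $B'$ and $B''_2$, and the characterizing properties are the following.

\begin{description}
\item[Adm:] $E\subseteq W$ and $W\cap D=\emptyset$.
\item[St:] $J=\emptyset$.
\item[Co:] $J\subseteq J^+$.
\item[Pr:] $\mathcal{E}_{ad}(J)=\{\emptyset\}$.
\item[Gr:] $E$ is grounded in $E\cup C$.
\end{description}

Note that Pr implies Co, since $\{\alpha\}$ is admissible in $J$ for any $\alpha\in J\setminus J^+$. So it makes no difference that \cite{LXH} requires both properties under preferred semantics.

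We first look at the sets above $E$.

\begin{proposition}\label{prop:up}
Let $E\subseteq A$ be conflict-free and $W\subseteq A$. Then $E$ is admissible in $W$ if and only if Adm holds. It is stable, complete or preferred in $W$ if and only if Adm holds together with St, Co or Pr, respectively.
\end{proposition}

\begin{proof}
By definition, $E$ is admissible in $W$ exactly when $E\subseteq W$ and $W\cap E^-\subseteq E^+$, which is Adm. All extensions are admissible, so assume Adm from now on. Then $W\setminus E^+=E\cup J$. No member of $J$ attacks $E$, so for every $X\subseteq J$,
\begin{equation}\label{eq:up}
N_W(E\cup X)=(E\cup J)\setminus X^+=E\cup N_J(X).
\end{equation}
Applying this twice gives $N_W^2(E\cup X)=E\cup N_J^2(X)$. Substitute both equalities into (\ref{eq:sem}) and cancel $E$, which is disjoint from $J$. This gives
\[
E\cup X\in\mathcal{E}_\sigma(W)\iff X\in\mathcal{E}_\sigma(J)\qquad(\sigma=ad,\ co,\ st).
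\]
Every conflict-free superset of $E$ in $W$ lies in $W\setminus E^+$, and so has the form $E\cup X$ with $X\subseteq J$. Hence $E$ is stable, complete or preferred in $W$ exactly when $\emptyset$ is so in $J$. Since $N_J(\emptyset)=J$ and $N_J^2(\emptyset)=J\setminus J^+$, these three conditions are St, Co and Pr. \qed
\end{proof}

For grounded semantics we look at the sets below $E$.

\begin{proposition}\label{prop:down}
Let $E\subseteq A$ be conflict-free and $W\subseteq A$. Then $E$ is grounded in $W$ if and only if it is complete in $W$ and Gr holds.
\end{proposition}

\begin{proof}
We may assume that $E$ is complete in $W$. For $Y\subseteq E$ we then have $N_W^2(Y)\subseteq N_W^2(E)=E$. By Adm, the attackers of $E$ in $W$ are the members of $C$, so
\begin{equation}\label{eq:down}
N_W^2(Y)=E\setminus(W\setminus Y^+)^+=E\setminus(C\setminus Y^+)^+ .
\end{equation}
By Proposition \ref{prop:up}, $E$ is also complete in $E\cup C$, which satisfies Adm and has no remaining arguments. Thus (\ref{eq:down}) also holds with $E\cup C$ in place of $W$, and its last term is unchanged. Subsets of $E$ are conflict-free, so the same subsets of $E$ are complete in $W$ and in $E\cup C$. In particular, $E$ is a minimal complete set in one exactly when it is in the other. \qed
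\end{proof}

Propositions \ref{prop:up} and \ref{prop:down} prove (A).

\section{Probabilities of extensions}

The characterizing properties concern disjoint sets of arguments, and (B) follows at once.

\begin{proposition}\label{prop:prob}
Let $(A,R,p)$ be a PrAG and let $E\subseteq A$ be conflict-free. Then
\begin{align*}
p(E^{ad})&=\prod_{\alpha\in E}p(\alpha)\prod_{\beta\in D}(1-p(\beta)),\\
p(E^{st})&=p(E^{ad})\prod_{\beta\in I}(1-p(\beta)),\\
p(E^{co})&=p(E^{ad})\sum_{J\subseteq I:\ J\subseteq J^+}p_I(J),\\
p(E^{pr})&=p(E^{ad})\sum_{J\subseteq I:\ \mathcal{E}_{ad}(J)=\{\emptyset\}}p_I(J),\\
p(E^{gr})&=p(E^{co})\sum_{C\subseteq M:\ E\in\mathcal{E}_{gr}(E\cup C)}p_M(C).
\end{align*}
\end{proposition}

\begin{proof}
Adm is the event $W\cap(E\cup D)=E$. The events St, Co and Pr depend only on $W\cap I$, and Gr depends only on $W\cap M$. The sets $E\cup D$, $I$ and $M$ are pairwise disjoint, so their intersections with $W$ are mutually independent. Now apply Propositions \ref{prop:up} and \ref{prop:down} and multiply. \qed
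\end{proof}

\begin{example}
Let $A=\{a,b,c,d\}$, with attacks $a\leftrightarrow b$, $c\to b$, $c\to c$ and $c\leftrightarrow d$, and with all probabilities $1/2$. For $E=\{a\}$ we have $D=\emptyset$, $M=\{b\}$ and $I=\{c,d\}$. Co holds for $J=\emptyset$, $\{c\}$ and $\{c,d\}$, Pr holds for the first two of these, and Gr holds only for $C=\emptyset$. The five probabilities, in the order above, are $1/2$, $1/8$, $3/8$, $1/4$ and $3/16$.
\end{example}

\section{Computational properties}

In this section, probabilities are rational numbers written in binary. A problem is \emph{fixed-parameter tractable} in $k$ if it can be solved in time $f(k)$ times a polynomial in the input length, for some computable $f$. Evaluating the sums of Proposition \ref{prop:prob} directly gives (C).

\begin{proposition}\label{prop:fpt}
Let $(A,R,p)$ be a PrAG with rational probabilities, let $E\subseteq A$ be conflict-free, and let $k=|I|$. Computing $p(E^{co})$ and computing $p(E^{pr})$ are fixed-parameter tractable in $k$, with $f(k)=2^k$ and $f(k)=3^k$ respectively.
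\end{proposition}

\begin{proof}
The set $I$ and the number $p(E^{ad})$ are found in polynomial time. For $p(E^{co})$, test $J\subseteq J^+$ for each of the $2^k$ sets $J\subseteq I$. For $p(E^{pr})$, test whether $X$ is admissible in $J$ for each of the $3^k$ pairs $X\subseteq J\subseteq I$. Each test takes polynomial time. So does each arithmetic operation, because all intermediate values lie in $[0,1]$ and can be written over the product of the input denominators. \qed
\end{proof}

This completes the proof of the theorem of \cite{LXH}. That paper leaves fixed-parameter tractability under grounded semantics for future work. For the parameter $|I|$, formula (\ref{eq:down}) gives a negative answer unless $FP=\#P$. Here, and only here, we use an outside theorem. A \emph{feedback arc set} of a digraph is a set of arcs whose deletion leaves no directed cycle. Counting all feedback arc sets of a loopless digraph is $\#P$-complete under polynomial-time Turing reductions \cite[Theorem 5]{Perrot}.

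\begin{proposition}\label{prop:hard}
Computing $p(E^{gr})$ is $\#P$-hard under polynomial-time Turing reductions, even when $I=\emptyset$ and every probability is $1/2$ or $1$.
\end{proposition}

\begin{proof}
Given a digraph $(V,F)$, let $A$ be the disjoint union of $V$ and $F$. For each arc $e=(u,v)$, let $u$ attack $e$ and let $e$ attack $v$. Put $p=1$ on $V$ and $p=1/2$ on $F$, and take $E=V$. Then $E$ is conflict-free, $M=F$ and $D=I=\emptyset$. So $W=V\cup C$ for a uniformly random $C\subseteq F$, and $E$ is complete in $W$.

Let $Z\subseteq V$. By (\ref{eq:down}), $V\setminus Z$ is complete in $W$ exactly when $Z$ is the set of heads of the arcs of $C$ with tail in $Z$. If such a $Z$ is nonempty, walking backwards inside it finds a directed cycle of $(V,C)$. Conversely, the vertices reachable in $(V,C)$ from a directed cycle form such a set $Z$. Thus $E$ is grounded in $W$ exactly when $(V,C)$ is acyclic, and $2^{|F|}p(E^{gr})$ is the number of feedback arc sets of $(V,F)$. \qed
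\end{proof}

\section{Related work}

\paragraph{The original proof}
The partition of $A$, the characterizing properties and the statements of Propositions \ref{prop:up}--\ref{prop:fpt} are due to Liao, Xu and Huang \cite{LXH}, apart from the explicit bound $3^k$. Product formulas under admissible and stable semantics go back to \cite{FFP}.

In \cite{LXH}, part (A) takes five separate proofs, and those for complete, preferred and grounded semantics each treat two implications separately. The grounded case cites directionality \cite{BG}, a theorem about restriction to a set that receives no attack from outside. The set $E\cup C$ need not be of this kind: take the attacks $a\to b\to c$, $d\to b$ and $d\to d$, with $E=\{a,c\}$ and $W=A$. That route therefore needs a further step, while (\ref{eq:down}) needs neither the step nor directionality. Part (B) is obtained there by expanding sums of products, and part (C) through a recursive labelling algorithm. Our use of independence and of enumeration in their place is routine; the substance of the simplification is in (A).

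\paragraph{Reducts and modularization}
The closest later work is that of Baumann, Brewka and Ulbricht \cite{BBU}. Under Adm, the subgraph induced by $J$ is their $E$-reduct of the subgraph induced by $W$. The equivalence displayed after (\ref{eq:up}) is a form of their modularization property and its converse, and we do not claim it as a new statement. A recent version appears in \cite[Lemma 54]{ZL}, and the idea of enlarging an admissible set inside the remaining graph is already present in the theory of semikernels \cite{NL}.

The reduct route is laid out in \cite[Section 4]{DKUW}, in the wider setting of collective attacks. A preparatory lemma relates conflicts, attacks and defence in a graph and in its reduct (Lemma 4.4). Modularization and its converse are then proved by two arguments, each of which checks conflict-freeness and follows an attack to a counterattack (Theorem 4.6). The characterization of preferred extensions comes from that theorem, and that of complete extensions from a further use of the lemma (Proposition 4.7). For ordinary attacks, formula (\ref{eq:up}) replaces this chain.

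Formula (\ref{eq:up}) is a relative of the rule that successive reducts compose \cite[Lemma 4.4(5)]{DKUW}. The useful difference is that it does not delete $X$, and that it is used for all $X\subseteq J$, including sets with conflicts. It can therefore be applied to its own output $N_J(X)$, and this second application takes the place of the arguments about defence.

\paragraph{The neutrality function}
The function $N_W$ and the fact that its square is the defence function appear in \cite{Dung}, in connection with Pollock's work. Descriptions of semantics by set equations such as (\ref{eq:sem}) are developed in \cite{BD} and \cite{GM}, and we take the name of the function from the latter.

\paragraph{Other parameters}
Popescu and Wallner \cite{PW} show that computing $p(E^{co})$ is fixed-parameter tractable in the tree-width, also when attacks are uncertain. Hardness of $p(E^{gr})$ on unrestricted instances is due to \cite{FFP}. The point of Proposition \ref{prop:hard} is the restriction $I=\emptyset$.

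\section{Conclusions and future work}

For finite argument graphs with independently appearing arguments, the characterizations of Liao, Xu and Huang follow from two formulas for the neutrality function. Their product formulas then follow by independence, and their tractability result by enumeration.

Under grounded semantics, Proposition \ref{prop:prob} gives an algorithm running in time $2^{|I|}+2^{|M|}$ times a polynomial, and Proposition \ref{prop:hard} shows that $|I|$ alone is not a sufficient parameter unless $FP=\#P$. A natural next step is to find structural conditions on $E\cup M$ under which the sum over $C$ can be evaluated efficiently.

\end{document}
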